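# Federated Optimization with Stiff Clients: Tight Bounds on the Speed-Up from Local Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated optimization, clients take local steps in order to communicate less. For drift-corrected methods such as FedRed, the number of rounds depends only on the averaged Hessian dissimilarity $\delta$. Their number of local steps, however, depends on the smoothness $L$ of the individual clients, while gradient descent pays only for the smoothness $L_f$ of the average.

We show that this cost is unavoidable. (i) With $K$ local steps per round, no randomized algorithm reduces the number of rounds of the fast gradient method by more than a constant times
$$
s^\star=\min\Big\{K,\ \sqrt{L_f/\delta},\ 1+\tau+\frac{\Lambda}{\ln(e+\Lambda/\tau)}\Big\},\qquad \tau=K\sqrt{\frac{L_f}{L}},\quad \Lambda=\ln\frac{eL_f}{\delta}.
$$
(ii) Consequently, with enough clients, a method whose number of steps depends only on the global problem gains only a constant factor from similarity, however small $\delta$ is. (iii) We give a method that attains $s^\star$ up to an absolute constant on convex quadratics, for all parameter values. For general convex functions it does so outside the window $\sqrt\Lambda<\tau<\Lambda$, where a factor of at most $1+\ln\Lambda$ remains.

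| Result | # comm rounds | # local steps per round | Guarantee |
|---|---|---|---|
| Centralized GD | $O(L_fD^2/\varepsilon)$ | $1$ | convex |
| Centralized FGM (Nesterov, 2018) | $O(\sqrt{L_fD^2/\varepsilon})$ | $1$ | convex |
| FedRed-GD (Jiang et al., 2024a) | $O(\delta D^2/\varepsilon)$ | $O(L/\delta)$ | convex, in expectation |
| Acc-S-DANE (Jiang et al., 2024b) | $O(\sqrt{\delta D^2/\varepsilon})$ | $O(\sqrt{L/\delta})$ | convex |
| Arjevani & Shamir (2015); Nesterov (2018) | $\Omega(\sqrt{(\delta+L_f/K^2)D^2/\varepsilon})$ | any $K$ | span methods |
| Theorem 1 (**this work**) | $\Omega(\sqrt{L_fD^2/\varepsilon}\,/s^\star)$ | any $K$ | all randomized methods |
| Theorem 3 (**this work**) | $O(\sqrt{L_fD^2/\varepsilon}\,/s^\star)$ | any $K$ | quadratic; all convex if $\tau\notin(\sqrt\Lambda,\Lambda)$ |

*Table 1: Cost of reaching $f(\hat x)-f^\star\le\varepsilon$ for small $\varepsilon$, where $\|x^0-x^\star\|\le D$. FGM is the fast gradient method.*

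## 1 Introduction

Federated learning trains one model on data held by many clients. Communication is usually the slowest part of the process, so clients take several gradient steps between exchanges. Such a method should be compared with centralized gradient methods on two counts: rounds and sequential gradient steps.

Drift correction (Shamir et al., 2014; Karimireddy et al., 2020) reduces the number of rounds when the clients have similar Hessians. Jiang et al. (2024a) made two advances here for convex problems. First, they replaced the worst-case dissimilarity $\delta_B$ by the averaged dissimilarity $\delta=\delta_A$, which can be about $\sqrt n$ times smaller for $n$ clients. Second, their method FedRed-GD obtains this reduction with $O(LD^2/\varepsilon)$ steps, the usual bound for gradient descent (GD). Their stated aim was a uniform improvement over GD.

The second advance measures both methods with the same constant $L$. A footnote to their first table observes that GD can use the smaller constant $L_f$. Under worst-case dissimilarity the distinction is harmless, since $L\le L_f+\delta_B$. Under averaged dissimilarity we only have $L\le L_f+\sqrt n\,\delta$. For example, a feature used by one client can have curvature $L$ in that client's loss and only $L/n$ in the average. We ask whether the first advance can be had at the true computational cost of the centralized methods. It cannot.

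**Contributions.**

- We prove a lower bound for every $K,L,L_f$ and $\delta$. It exceeds the earlier bounds by a factor of up to order $\sqrt{L_f/\delta}$, which is the whole benefit of similarity.
- We identify a threshold. Up to $\sqrt{L\delta}/L_f$ local steps per round save only a constant factor. Saving more than a logarithmic factor requires $\Omega(\sqrt{LD^2/\varepsilon})$ sequential steps.
- The bound allows unlimited messages, adaptive round lengths, and arbitrarily large batches of parallel queries. It is therefore a bound on sequential depth, whatever the total work.
- We give a matching method. It shows that the logarithmic term in $s^\star$ is a real gain.

**Related work.** Arjevani & Shamir (2015) proved the basic round lower bound under similarity. Kovalev et al. (2022) attained the optimal numbers of rounds and steps simultaneously under worst-case dissimilarity. Averaged dissimilarity is due to Khaled & Jin (2023), and Acc-S-DANE (Jiang et al., 2024b) is round-optimal under it. The lower bounds of Lin et al. (2023) and Wang (2026) concern client sampling and do not restrict local computation. Tovmasyan et al. (2026) prove the rate $(L/K+\delta)D^2/R$ for Scaffold, with a matching bound for that method. We know of no earlier lower bound under similarity that separates $L$ from $L_f$.

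On decentralized networks, Yarmoshik & Klimenko (2026) obtain a factor $\log(L/L_f)$ from the diameter of the graph. Woodworth et al. (2021) prove a dichotomy for local steps that is caused by gradient noise. Our network is a star and our gradients are exact.

Our proof adapts three known tools. Hard quadratics supported on Chebyshev nodes go back to Nemirovsky (1992). Moving nodes to make the weights decay is familiar from dual polynomials (Špalek, 2008; Bun et al., 2018). To cover arbitrary algorithms, we use the information recursion for deformed Wigner matrices of Simchowitz et al. (2018) and Simchowitz (2018), which we extend to several clients with different views. Chewi et al. (2023) give another such reduction for a single matrix.

## 2 Problem formulation and background

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, where $n\ge2$, starting from $x^0=0$.

**Definition 1** (Averaged Hessian Dissimilarity). The functions $\{f_i\}$ have $\delta$-AHD if $h_i:=f_i-f$ satisfy
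$$\frac1n\sum_{i=1}^n\|\nabla h_i(x)-\nabla h_i(y)\|^2\le\delta^2\|x-y\|^2\qquad\text{for all }x,y.$$

**Problem class.** An instance belongs to $\mathcal P_\mu$ if each $f_i$ is $\mu$-convex and $L$-smooth, $f$ is $L_f$-smooth, $\{f_i\}$ have $\delta$-AHD, and $f$ has a minimizer with $\|x^\star\|\le D$. We assume throughout that
$$0<\delta\le L_f\le L\le L_f+\sqrt n\,\delta. \tag{1}$$
Nothing is lost by this. AHD makes each $h_i$ $\sqrt n\delta$-smooth, so a larger $L$ is redundant. If $\delta>L_f$, Theorem 1 with $\delta=L=L_f$ already shows that FGM is optimal.

**Definition 2** (Algorithms). An *$(R,K)$-algorithm* with batch size $B$ runs $R$ rounds of $K_1,\dots,K_R$ steps, where $\sum_rK_r\le RK$.

1. In each step, every client $i$ chooses $B$ points and receives $f_i$ and $\nabla f_i$ at them.
2. At the end of a round, all clients learn all answers.
3. Queries may depend on a shared random seed, the past round lengths, and the answers that the client knows. The decision to end a round and the output $\hat x$ may depend on everything seen so far.

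All rules are measurable and defined for arbitrary answers.

**Goal.** A method has *speed-up* $s$ if, for every $R\ge1$, it uses $O(R)$ rounds of at most $K$ steps to guarantee
$$f(\hat x)-f^\star=O\Big(\frac{L_f\|x^0-x^\star\|^2}{s^2R^2}\Big).$$
FGM has speed-up $1$. We seek the best speed-up for each $K$.

**Notations.** We keep $\tau,\Lambda,s^\star$ from the abstract and put
$$\varphi:=\frac{\Lambda}{\ln(e+\Lambda/\tau)},\qquad\lambda_\star:=\frac{L_f}{(s^\star)^2}.$$
Unless stated otherwise, hidden constants are absolute.

## 3 A lower bound from private stiff coordinates

**Construction.** The hard instance is a chain of identical quadratic blocks. Each block has a few *soft* coordinates of curvature at most $L_f$, which all clients share. It also has many *stiff* coordinates of curvature up to $L$, of which each client has its own copy. Private copies contribute only $L/n$ to the smoothness of $f$ and $L/\sqrt n$ to the dissimilarity.

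A block is entered along a vector $a$ and left along a vector $b$. Their stiff parts are tiny, so the global problem is essentially soft. Nevertheless, we choose these parts so that $\langle b,J^ka\rangle=0$ for all $k\le K$, where $J$ is the Hessian of the block. The stiff coordinates then cancel the progress of the soft ones exactly, and no client can cross a block in $K$ steps. A random embedding hides which coordinates are which.

### 3.1 Theory

All proofs are in Appendix B. We have not optimized the constants.

**Theorem 1.** Assume (1), and let $R,K,B\ge1$ and $0\le\mu\le\lambda_\star/6400$. There is a dimension $d$ with the following property. For every $(R,K)$-algorithm with batch size $B$, there is a quadratic instance in $\mathcal P_\mu$ on which, with probability at least $1/2$,
$$
\begin{aligned}
\|\hat x-x^\star\|^2&\ge\frac{D^2}{128}\exp\Big(-640\,s^\star R\sqrt{\mu/L_f}\Big)&&\text{if }\mu>0,\\
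f(\hat x)-f^\star&\ge10^{-9}\,\frac{L_fD^2}{(s^\star R)^2}&&\text{if }\mu=0.
\end{aligned}
$$

For span methods, whose queries and output are linear combinations of known gradients, dimension $4nR(K+2)$ suffices. These include DANE+-GD, FedRed-GD and Scaffold. For arbitrary algorithms, our proof needs a dimension exponential in the number of queries.

**Corollary 2.** Let $R_\varepsilon:=\sqrt{L_fD^2/\varepsilon}$. Suppose an $(R,K)$-algorithm reaches $f(\hat x)-f^\star\le\varepsilon$ with probability greater than $1/2$ on all of $\mathcal P_0$, in every dimension.

1. If $K\le\sqrt{L\delta}/L_f$, then $R=\Omega(R_\varepsilon)$.
2. In all cases, $R=\Omega(R_\varepsilon/\Lambda)$ or $RK=\Omega(\sqrt{LD^2/\varepsilon})$.
3. If the algorithm takes at most $N$ steps in total, $n\ge(NL_f/\delta)^4$ and $L=L_f+\sqrt n\delta$, then $R=\Omega(R_\varepsilon)$.

Part 3 shows that no algorithm has the guarantee of FedRed-GD with $L_f$ in place of $L$. At $\varepsilon=\delta D^2$, that guarantee would give $O(1)$ rounds and $O(L_f/\delta)$ steps for every $n$. The corollary requires $\Omega(\sqrt{L_f/\delta})$ rounds. Guarantees in expectation are covered too: stop the algorithm at ten times its expected budgets and apply Markov's inequality.

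## 4 Matching the bound with filtered drift correction

Acc-S-DANE has speed-up $\min\{\tau,\sqrt{L_f/\delta}\}$. It remains to gain the term $\varphi$, in a regime where the clients have too few steps to solve their subproblems.

**Key idea: filter the stiff directions and take a short unstable run.** Given a center $x$, consider the DANE subproblems
$$F_i(y):=f_i(y)-\langle\nabla h_i(x),y\rangle+\frac\lambda2\|y-x\|^2. \tag{2}$$
Each client replaces $\nabla F_i$ by a *filtered gradient* $G_i$, which damps curvature above a level $\Gamma\ge L_f$. The filter is a Chebyshev polynomial for quadratics, and an approximate proximal step in general. The client then uses the stepsize of the global problem. This is unstable, since errors can grow by a factor of order $\Gamma/L_f$ per iteration. But they start at relative size $\delta/L_f$, so about $\Lambda/\ln(e\Gamma/L_f)$ iterations are safe.

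**Algorithm 1: Filtered drift correction**

1. **Input:** a center $x$ and an integer $s\ge9$. Set $\lambda=81L_f/s^2$ and communicate once to form (2).
2. Each client sets $y_{i,0}=z_{i,0}=x$. For $j=0,\dots,2s-1$, with the coefficients of Lemma 6, it computes
$$
\begin{aligned}
z_{i,j+1}&=y_{i,j}-G_i(y_{i,j})/(2L_f),\\
y_{i,j+1}&=z_{i,j+1}+\beta_j(z_{i,j+1}-z_{i,j})+\beta'_j(z_{i,j+1}-y_{i,j}).
\end{aligned}
$$
3. The server returns $x^+=\frac1n\sum_iy_{i,2s}$ and, after one more round, $\nabla f(x^+)$.

We call this routine from the accelerated proximal method of Monteiro & Svaiter (2013).

### 4.1 Theory

Let $s^\circ$ be defined like $s^\star$, with $\ln(e+\Lambda^2/\tau)$ in place of $\ln(e+\Lambda/\tau)$.

**Theorem 3.** Assume (1) and let $K\ge1$. There are deterministic methods with batch size $1$ that have speed-up $s^\star$ on the quadratic instances of $\mathcal P_0$, and speed-up $s^\circ$ on all of $\mathcal P_0$. Moreover, $s^\star\le3s^\circ$ unless $\sqrt\Lambda<\tau<\Lambda$, and always $s^\star\le(1+\ln\Lambda)s^\circ$.

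For $\mu>0$, restarting a method with speed-up $s$ halves $\|x-x^\star\|^2$ every $O(1+s^{-1}\sqrt{L_f/\mu})$ rounds. Hence, for small $\varepsilon$, the minimax number of rounds on quadratics is
$$\Theta\Big(\frac1{s^\star}\sqrt{\frac{L_fD^2}{\varepsilon}}\Big)\qquad\text{and}\qquad\Theta\Big(\frac1{s^\star}\sqrt{\frac{L_f}{\mu}}\,\ln\frac{D^2}\varepsilon\Big).$$
The first expression is for $\mu=0$ and the function gap. The second is for $0<\mu\le\lambda_\star/6400$ and the squared distance.

### 4.2 Comparison to a stronger similarity condition

Jiang et al. (2024a) remark that AHD is weaker than $\frac1n\sum_i\|\nabla^2h_i\|^2\le\delta^2$. Our bound shows that the two conditions give different complexities. For quadratics under the stronger condition, a random client is $4\delta$-similar to $f$, and hence $5L_f$-smooth, with probability at least $15/16$. Running the method of Kovalev et al. (2022) on such a client gives speed-up $\min\{K,\sqrt{L_f/\delta}\}$. Under AHD with the same parameters, the best speed-up can be $O(1)$.

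## 5 Conclusion

Averaged dissimilarity reduces communication substantially only if the clients pay for their own smoothness in sequential steps. We determined this trade-off up to constants for quadratics, and for all convex functions outside one narrow window. We leave two questions open: whether the factor $1+\ln\Lambda$ in that window is real, and whether polynomial dimension suffices against arbitrary algorithms.

# Appendix

## A Technical Preliminaries

### A.1 Basic Definitions

A function $F$ is *$\mu$-convex* if $F-\frac\mu2\|\cdot\|^2$ is convex, and *$L$-smooth* if $\nabla F$ is $L$-Lipschitz. We write $\operatorname{avg}_i$ for $\frac1n\sum_{i=1}^n$.

A *quadratic instance* $(H_i,g)$ has $f_i(y)=\frac12\langle y,H_iy\rangle-\langle g,y\rangle$, and we put $H:=\operatorname{avg}_iH_i$. For $\mu>0$, we call it *strict* if
$$\mu I\preceq H_i\prec LI,\qquad H\prec L_fI,\qquad\operatorname{avg}_i(H_i-H)^2\prec\delta^2I.$$

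A *schedule* is a tuple $(K_1,\dots,K_R)$ of nonnegative integers with sum at most $RK$. Its *reachable subspaces* are
$$W_0=\operatorname{span}\{g\},\qquad W_{i,r,k}=\sum_{j=0}^kH_i^jW_{r-1},\qquad W_r=\sum_{i=1}^nW_{i,r,K_r}.$$
The output of a span method lies in $W_R$.

A *GOE matrix* is a symmetric $d\times d$ matrix with independent centered Gaussian entries on and above the diagonal. Their variance is $2/d$ on the diagonal and $1/d$ elsewhere. Its law is orthogonally invariant, and its norm tends to $2$ in probability as $d\to\infty$.

### A.2 Useful Lemmas

We use the following published results.

**Lemma 4** (Jiang et al., 2024b). Let the $f_i$ be convex and $L$-smooth with $\delta'$-AHD, where $\delta'\le L$. With $O(R)$ rounds of $O(\sqrt{L/\delta'})$ local gradient steps, Acc-S-DANE guarantees $f(\hat x)-f^\star=O(\delta'\|x^0-x^\star\|^2/R^2)$.

**Lemma 5** (Monteiro & Svaiter, 2013). Let $f$ be convex and differentiable. Suppose a routine maps any $x$ to a pair $(x^+,\nabla f(x^+))$ with
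$$\|\nabla f(x^+)+\lambda(x^+-x)\|\le\tfrac\lambda2\|x^+-x\|. \tag{A.1}$$
Then $R$ calls suffice to find $\hat x$ with $f(\hat x)-f^\star\le2\lambda\|x^0-x^\star\|^2/R^2$.

**Lemma 6** (Kim & Fessler, 2021; Nesterov et al., 2021). For each $s\ge1$ there are $\beta_j,\beta_j'\in[0,1]$ with the following property. Let $\Phi$ be convex and $\ell$-smooth with minimizer $y^\star$. Starting from $z_0=y_0$, set
$$z_{j+1}=y_j-\nabla\Phi(y_j)/\ell,\qquad y_{j+1}=z_{j+1}+\beta_j(z_{j+1}-z_j)+\beta_j'(z_{j+1}-y_j).$$
Then $\|\nabla\Phi(y_{2s})\|\le3\ell\|y_0-y^\star\|/s^2$.

The recursion in Lemma 6 consists of $s$ steps of FGM followed by $s$ steps of OGM-G. We also use the Donsker–Varadhan inequality
$$\mathbb E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^X. \tag{A.2}$$

## B Proofs of main results

### B.1 Hard instances for span methods

**Lemma 7** (One block). Let $1\le m\le K$ be integers, $0<\gamma\le\frac12$, $\kappa>0$ and $L_0:=48\kappa K^2/\gamma$. There are a diagonal matrix $0\preceq J\preceq L_0I$ of size $K+2$, vectors $a,b$ with $|a_j|=|b_j|$, and a partition of the coordinates into soft and stiff ones, such that:

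- (a) $\langle b,J^ka\rangle=0$ for $0\le k\le K$.
- (b) $J_{jj}\le120\kappa m^2$ for every soft $j$.
- (c) $\|a\|^2\le15m$ and $\sum_{j\text{ stiff}}a_j^2\le20m\gamma^m$.
- (d) Coordinate $0$ is soft, with $J_{00}=0$ and $a_0=b_0=1$. The other $J_{jj}$ are positive, and $\sum_{j\ne0}a_j^2/J_{jj}\le1/(4\kappa)$.

*Proof.* For $1\le j\le K$ let $c_j=\sin^2\frac{j\pi}{2K}$, so that $j^2/K^2\le c_j\le\pi^2j^2/(4K^2)$. With $\xi=\sin^2\phi$,
$$\xi\prod_{l=1}^K(1-\xi/c_l)=\frac{\sin(2\phi)\sin(2K\phi)}{4K}.$$
Indeed, both sides are polynomials in $\xi$ of degree $K+1$, with the same roots and with derivative $1$ at $0$. The derivative of the right side in $\xi$ has modulus $\frac12$ at $c_j$ for $j<K$, and modulus $1$ at $c_K$. Hence
$$\prod_{l\ne j}|1-c_j/c_l|\ge\tfrac12\qquad(1\le j\le K). \tag{B.1}$$

Take the soft nodes $0,\gamma c_1,\dots,\gamma c_m$ and the stiff nodes $c_m,\dots,c_K$. These are $K+2$ distinct numbers. Let $J$ be $L_0$ times the diagonal matrix of the nodes. Then (b) holds, because $L_0\gamma c_m\le12\pi^2\kappa m^2$.

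Let $\Omega(\xi)=\xi\prod_{\xi'}(1-\xi/\xi')$, with the product over the nonzero nodes. At the coordinate of a node $\xi$, put
$$w(\xi)=\frac1{|\Omega'(\xi)|},\qquad a_\xi=\sqrt{w(\xi)},\qquad b_\xi=\operatorname{sign}(\Omega'(\xi))\,a_\xi.$$
Then $a_0=b_0=1$, and $\langle b,J^ka\rangle=L_0^k\sum_\xi\xi^k/\Omega'(\xi)$. This is a multiple of the divided difference of order $K+1$ of $\xi^k$, which proves (a).

For a nonzero node, $1/w(\xi)=\prod_{\xi'\ne0,\xi}|1-\xi/\xi'|$. We compare this product with (B.1), factor by factor.

- *Soft node $\gamma c_j$.* The factors of the other soft nodes are unchanged. The factors of $c_l$ with $l>m$ increase. There is one extra factor, $1-\gamma c_j/c_m\ge\frac12$. Hence $w(\gamma c_j)\le4$.
- *Stiff node $c_j$.* The factors of the other stiff nodes are unchanged. The $m-1$ factors of $\gamma c_l$ with $l<m$ are each at least $1/\gamma$ times larger. There is one extra factor, $c_j/(\gamma c_m)-1\ge c_j/(2\gamma c_m)$. Hence $w(c_j)\le4\gamma^mc_m/c_j\le\pi^2\gamma^mm^2/j^2$.

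Since $\sum_{j\ge m}j^{-2}\le2/m$, the stiff weights sum to at most $20m\gamma^m\le10$. All weights sum to at most $11+4m\le15m$. This proves (c). Finally,
$$\sum_{\xi\ne0}\frac{w(\xi)}{L_0\xi}\le\frac{4K^2}{\gamma L_0}\cdot\frac{\pi^2}6+\frac{10K^2}{L_0}\le\frac{12K^2}{\gamma L_0}=\frac1{4\kappa}.\qquad\square$$

**Lemma 8** (A chain of blocks). Let $X\succ0$ and $0<\mu\le\kappa$. Suppose that
$$\langle a-b,X^{-1}(a-b)\rangle\le1/\kappa,\qquad\langle a+b,X^{-1}(a+b)\rangle\ge4/\mu. \tag{B.2}$$
Then there are $q\in[e^{-2\sqrt{\mu/\kappa}},1)$, $\kappa'\in(0,\kappa]$ and $\bar y\ne0$ with the following property. For $y=(y_1,\dots,y_T)$, define the symmetric link matrix $\mathcal N$ by
$$\langle y,\mathcal Ny\rangle=\kappa\sum_{t<T}\big(\langle b,y_t\rangle-\langle a,y_{t+1}\rangle\big)^2+\kappa'\langle b,y_T\rangle^2.$$
Then $y_t=q^{t-1}\bar y$ is the minimizer of
$$\tfrac12\sum_t\langle y_t,Xy_t\rangle+\tfrac12\langle y,\mathcal Ny\rangle-\langle a,y_1\rangle. \tag{B.3}$$

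*Proof.* By polarization, $\langle a,X^{-1}b\rangle\ge3/(4\mu)$. Define $\theta>0$ by
$$(2\cosh\theta-2)\langle a,X^{-1}b\rangle=\langle a-b,X^{-1}(a-b)\rangle+1/\kappa.$$
Then $\theta^2\le2\cosh\theta-2\le4\mu/\kappa$. Put $q=e^{-\theta}$, $\bar y=X^{-1}(a-qb)$, $\alpha=\langle a,\bar y\rangle$ and $\beta=\langle b,\bar y\rangle$.

The definition of $\theta$ gives $\beta-q\alpha=q/\kappa$. Thus $\bar y\ne0$, and
$$0<\langle\bar y,X\bar y\rangle=\alpha-q\beta=(1-q^2)\alpha-q^2/\kappa.$$
So $\alpha>0$ and $\beta>q/\kappa$. Set $\kappa'=q/\beta$. At $y_t=q^{t-1}\bar y$, the gradient of (B.3) in every block, including the first and last, equals $q^{t-1}(a-qb)+q^tb-q^{t-1}a=0$. $\square$

**Lemma 9** (Hard instances). Let $0<\mu\le\lambda_\star/6400$. There are a strict quadratic instance with minimizer $y^\star\ne0$, and a subspace $E$ that contains $W_R$ for every schedule, such that
$$\operatorname{dist}(y^\star,E)^2\ge\tfrac12\exp\big(-640R\sqrt{\mu/\lambda_\star}\big)\|y^\star\|^2.$$

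*Proof.* We give three constructions. Each has its own $\kappa$ and is valid for $\mu\le\kappa$. Each has $T=4R$ blocks, and $E_t$ denotes the vectors supported on the first $t$ blocks. In each case $g\in E_1$, and we verify strictness together with two properties:

- (P1) $H_i^kE_t\subseteq E_{t+1}$ for all $i$, $t<T$ and $0\le k\le K$.
- (P2) Block $t$ of $y^\star$ is $q^{t-1}$ times its nonzero first block, with $q$ as in Lemma 8.

By (P1), $W_R\subseteq E_t$ for $t=1+\sum_r\lceil K_r/K\rceil\le2R$. We therefore take $E=E_{2R}$. By (P2),
$$\frac{\operatorname{dist}(y^\star,E)^2}{\|y^\star\|^2}=\frac{q^{4R}}{1+q^{4R}}\ge\frac12e^{-8R\sqrt{\mu/\kappa}}.$$
It then suffices to find a construction with $\kappa\ge\lambda_\star/6400$. The first two constructions recover the known terms, and the third gives the new one.

**Construction 1: $\kappa=\delta/8$.** This is the split chain of Arjevani & Shamir (2015). Apply Lemma 8 with scalar blocks, $X=\mu$ and $a=b=1$. Give the odd-numbered terms of $\mathcal N$ to $\lceil n/2\rceil$ clients and the even-numbered terms to the others. Scale each term by $n$ over the size of its group, which is at most $3$. Every client also gets $\frac\mu2\|y\|^2-y_1$.

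The average is (B.3), so (P2) holds. Each $H_i$ is block diagonal with consecutive blocks of size at most two, so (P1) holds. Strictness follows from $0\preceq H_i-\mu I\preceq6\kappa I$.

**Common part of Constructions 2 and 3.** Take $J,a,b$ from Lemma 7. Declare either none or all of the stiff coordinates *private*, and the others *shared*. Let $M$ be diagonal with entry $1$ on shared coordinates and $n$ on private ones. By Lemma 7(d), $X=J+\mu M$ satisfies (B.2). Take $\mathcal N$ from Lemma 8 and set
$$\mathcal J=\operatorname{diag}(J,\dots,J)+\mathcal N,\qquad\text{where}\quad\|\mathcal N\|\le4\kappa\|a\|^2\le60\kappa m.$$

The variable is $x=(u,v_1,\dots,v_n)$. Here $u$ collects the shared coordinates of all blocks, and $v_i$ is client $i$'s copy of the private ones. Define the isometry $Q_i$ by $Q_i^\top x=(u,v_i)$, and put
$$H_i=\mu I+Q_i\mathcal JQ_i^\top,\qquad g=\operatorname{avg}_iQ_i(a,0,\dots,0).$$

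The function $f$ is strongly convex and symmetric in $v_1,\dots,v_n$, so its minimizer has equal $v_i$. On such points, $f$ equals (B.3) with $y=(u,v_1)$. This proves (P2).

For (P1), let $a^{(l)}$ be the vector with $J^la$ in block $t+1$ and zeros elsewhere. Work modulo the first $t$ blocks. The matrix $\mathcal J$ maps those blocks into the span of $a^{(0)}$. For $l\le K$, it maps $a^{(l)}$ into the span of $a^{(0)}$ and $a^{(l+1)}$, because the next link vanishes by Lemma 7(a). By induction on $k\le K$,
$$H_i^kE_t\subseteq E_t+\operatorname{span}\{Q_ia^{(l)}:l<k\}\subseteq E_{t+1}.$$

**Construction 2: $\kappa=L_f/(200K^2)$.** Take $m=1$, $\gamma=\frac12$ and no private coordinates. The clients are identical and $\|H_i\|\le(1+96K^2+60)\kappa<L_f$, so the instance is strict.

**Construction 3: $\kappa=L_f/(400m^2)$.** Let $\sigma=1+\tau+\varphi$ and $m=\lceil3\sigma\rceil\le4\sigma$, and suppose that $m\le K$. Take $\gamma=0.48(\tau/m)^2<\frac12$, so that $L_0=L/4$. Make all stiff coordinates private. Since $3\tau\le K$, we have $L\ge9L_f$. Then (1) gives $L\le\frac98\sqrt n\delta$.

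We first bound the stiff weight. Let $\omega=e+\Lambda/\tau$. Using $\ln\omega\le\sqrt\omega$,
$$\frac m\tau\ge3+\frac{3(\omega-e)}{\ln\omega}\ge\frac e{\sqrt\omega}+\frac{\omega-e}{\sqrt\omega}=\sqrt\omega.$$
Hence $m\ln(m/\tau)\ge\frac32\varphi\ln\omega\ge\Lambda$, and
$$\gamma^{m/2}\le(\tau/m)^m\le\delta/L_f. \tag{B.4}$$

Let $\mathcal J_{\rm ss}$ and $\mathcal J_{\rm ps}$ be the shared–shared and private–shared submatrices of $\mathcal J$. By Lemma 7,
$$\|\mathcal J_{\rm ss}\|\le120\kappa m^2+60\kappa m\le0.45L_f,\qquad\|\mathcal J\|\le\frac L4+0.15L_f\le\frac{4L}{15}\le0.3\sqrt n\delta.$$
Only $\mathcal N$ contributes to $\mathcal J_{\rm ps}$. By Lemma 7(c), the private–private submatrix of $\mathcal N$ has norm at most $80\kappa m\gamma^m$. Since $\mathcal N\succeq0$, the Cauchy–Schwarz inequality and (B.4) give
$$\|\mathcal J_{\rm ps}\|\le\sqrt{60\kappa m\cdot80\kappa m\gamma^m}\le70\kappa m\gamma^{m/2}\le0.2\delta.$$

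Let $H^0=\mu I+\operatorname{diag}(\mathcal J_{\rm ss},0)$. Then $\|(H_i-H^0)x\|\le\|\mathcal J_{\rm ps}\|\|u\|+\|\mathcal J\|\|v_i\|$. Since $\operatorname{avg}_i\|v_i\|^2\le\|x\|^2/n$,
$$\big(\operatorname{avg}_i\|(H_i-H^0)x\|^2\big)^{1/2}\le\tfrac\delta2\|x\|.$$
A variance is at most the second moment about any point, so the instance has $\frac\delta2$-AHD. Also $\|H\|\le\mu+0.45L_f+\delta/2<L_f$ and $\|H_i\|\le\mu+4L/15<L$. The instance is strict.

**Choice of construction.** We have $\lambda_\star=\max\{\delta,L_f/K^2,L_f/\sigma^2\}$. Constructions 1 and 2 cover the first two terms. Construction 3 gives $\kappa\ge L_f/(6400\sigma^2)$ when $\lceil3\sigma\rceil\le K$. Otherwise $K<4\sigma$, and Construction 2 gives this bound as well. $\square$

### B.2 From span methods to all randomized algorithms

**Lemma 10.** Let $(H_i,g)$ be a strict instance on $\mathbb R^p$ with minimizer $y^\star\ne0$. Suppose a subspace $E$ contains $W_R$ for every schedule, and $\operatorname{dist}(y^\star,E)\ge\rho\|y^\star\|$ with $\rho>0$. Fix $B$, and let $d$ be large enough. Then, for every $(R,K)$-algorithm on $\mathbb R^d$, there is a quadratic instance in $\mathcal P_\mu$ on which $\|\hat x-x^\star\|\ge\rho D/8$ with probability at least $1/2$.

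*Proof.* **Step 1: a random instance.** Scale $g$ so that $\|y^\star\|=D/2$, and write $\tilde H_i=H_i-\mu I$. Let $U\in\mathbb R^{d\times p}$ have independent $N(0,1/d)$ entries. Let $Z_1,\dots,Z_n$ be GOE matrices, independent of each other and of $U$. For $0<\eta\le\frac12$, consider the instance $(A_i,Ug)$ with
$$A_i=\mu I+U\tilde H_iU^\top+\eta(Z_i+3I).$$
Let $\mathcal E$ be the event that $\|U^\top U-I\|\le\eta$ and all $\|Z_i\|\le3$. For fixed $\eta$, its probability tends to $1$ as $d\to\infty$.

On $\mathcal E$ we have $A_i\succeq\mu I$, and the isometric polar factor $V$ of $U$ satisfies $\|U-V\|\le\eta$. The instance $(\mu I+V\tilde H_iV^\top,Vg)$ is strict with the same slack as $(H_i,g)$, and its minimizer is $Vy^\star$. Our instance differs from it by $O(\eta)$, with a constant independent of $d$. By $\mu$-convexity, the minimizers also differ by $O(\eta)$. We can thus fix $\eta$, independently of $d$, so that on $\mathcal E$ the instance lies in $\mathcal P_\mu$ and
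$$\|U\|\le2,\qquad\|U^\top x^\star-y^\star\|\le\rho D/8. \tag{B.5}$$

**Step 2: the law of the answers.** Fix the seed, force the algorithm to follow a fixed schedule, and reveal $Ug$ to all clients. An oracle answer is then equivalent to a product with $A_i$. By Gram–Schmidt, we may assume that each client's queries are orthonormal. A dependent query is replaced by a new orthogonal one, which is possible when $d>RKB$.

List all queries chronologically as $z_1,\dots,z_Q$, where $Q\le nRKB$. Let $i(l)$ be the client that asks $z_l$. Let $P_l$ project onto the orthogonal complement of that client's earlier queries. By symmetry of $A_{i(l)}$, the vector $(I-P_l)A_{i(l)}z_l$ is determined by that client's earlier answers. The new information is therefore
$$w_l=P_l\big(U\tilde H_{i(l)}U^\top+\eta Z_{i(l)}\big)z_l.$$
Given $U$ and $w_1,\dots,w_{l-1}$, its law is
$$N\Big(P_lU\tilde H_{i(l)}U^\top z_l,\ \frac{\eta^2}d(P_l+z_lz_l^\top)\Big). \tag{B.6}$$
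To see this, argue by induction that the compressions of the $Z_i$ to their unqueried subspaces are conditionally independent, with the Gaussian laws inherited from the GOE. By orthogonal invariance, a new query reveals the first column of one compression. This column has covariance $(P_l+z_lz_l^\top)/d$ and is independent of the remaining minor.

**Step 3: queries stay near the reachable subspaces.** Suppose $z_j$ is asked by client $i$ in step $k$ of round $r$. Put $S_j=W_{i,r,k-1}$. Let $\mathcal V_j$ index all queries of earlier rounds, together with client $i$'s queries in earlier steps of round $r$. Treat the normalized output as a last query $z_{Q+1}$, with $S_{Q+1}=E$ and $\mathcal V_{Q+1}=\{1,\dots,Q\}$. If the output is zero, use a fixed unit vector.

Then $z_j$ is a function of $Ug$ and $(w_l)_{l\in\mathcal V_j}$. Also $g\in S_j$, and for every $l\in\mathcal V_j$,
$$\mathcal V_l\subseteq\mathcal V_j,\qquad S_l+\tilde H_{i(l)}S_l\subseteq S_j. \tag{B.7}$$
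Let $\Pi_j$ project onto $S_j^\perp$, and put $\epsilon_j=\mathbb E\|\Pi_jU^\top z_j\|^2$.

Fix $j$, and let $\mathbb P$ be the law of $(U,(w_l)_{l\in\mathcal V_j})$. Both $z_l$ and $P_l$ are determined by $Ug$ and the answers indexed by $\mathcal V_l$. By (B.7), $\mathbb P$ is therefore generated by the kernels (B.6) for $l\in\mathcal V_j$. Define $\mathbb Q$ in the same way, but with the means replaced by
$$P_lU\tilde H_{i(l)}(I-\Pi_l)U^\top z_l.$$

By (B.7), these means and $Ug$ depend on $U$ only through $U(I-\Pi_j)$. That matrix is independent of $U\Pi_j$. So under $\mathbb Q$, the vector $z_j$ is independent of $U\Pi_j$, and $d\|\Pi_jU^\top z_j\|^2$ is chi-squared with at most $p$ degrees of freedom. Hence
$$\mathbb E_{\mathbb Q}\exp\big(\tfrac d4\|\Pi_jU^\top z_j\|^2\big)\le2^{p/2}.$$

Both means lie in the range of $P_l$, and the covariance is at least $\frac{\eta^2}dP_l$. The chain rule for relative entropy gives
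$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\frac{dL^2}{2\eta^2}\sum_{l\in\mathcal V_j}\mathbb E\big[\|U\|^2\|\Pi_lU^\top z_l\|^2\big].$$
If $\|U\|>2$, then $\|U\|^4\le2\|U^\top U-I\|_F^2$. Moreover, $\mathbb E\|U^\top U-I\|_F^2=p(p+1)/d$. Each expectation in the sum is thus at most $4\epsilon_l+4p^2/d$. Now (A.2) yields
$$\epsilon_j\le\frac{2p}d+\frac{8L^2}{\eta^2}\sum_{l<j}\Big(\epsilon_l+\frac{p^2}d\Big).$$
By induction, $\epsilon_{Q+1}\le C_0/d$, where $C_0$ depends only on $p$, $L/\eta$ and $nRKB$.

**Step 4: conclusion.** There are finitely many schedules, and the actual run coincides with the forced run for one of them. Let $\Pi$ project onto $E^\perp$. Apply Markov's inequality and a union bound over the schedules. For large $d$, uniformly over algorithms, with probability greater than $1/2$ the event $\mathcal E$ holds and $\|\Pi U^\top\hat x\|\le\frac\rho{16}\|\hat x\|$.

On this event, suppose that $\|\hat x-x^\star\|<\rho D/8$. Since $\rho\le1$, we have $\|\hat x\|\le2D$. Then (B.5) gives
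$$\frac{\rho D}2\le\|\Pi y^\star\|\le\|y^\star-U^\top x^\star\|+2\|x^\star-\hat x\|+\|\Pi U^\top\hat x\|<\frac{\rho D}2,$$
a contradiction. By Fubini's theorem, some fixed instance in $\mathcal E$ has the claimed property with probability at least $1/2$ over the seed. $\square$

**Proof of Theorem 1.** For $\mu>0$, combine Lemmas 9 and 10. For $\mu=0$, apply this result with $\mu'=\lambda_\star/(640R)^2$, noting that $\mathcal P_{\mu'}\subseteq\mathcal P_0$. Then
$$f(\hat x)-f^\star\ge\frac{\mu'}2\cdot\frac{D^2}{128e}\ge10^{-9}\frac{\lambda_\star D^2}{R^2}.\qquad\square$$

**Proof of Corollary 2.** Theorem 1 gives $s^\star R=\Omega(R_\varepsilon)$.

1. Here $\tau\le e^{-(\Lambda-1)/2}\le1$. So $\ln(e+\Lambda/\tau)\ge\max\{1,(\Lambda-1)/2\}\ge\Lambda/3$, and $s^\star\le5$.
2. Use $s^\star R\le2\Lambda R+RK\sqrt{L_f/L}$.
3. The algorithm is an $(R,N)$-algorithm, and $L\ge N^2L_f^2/\delta$. Part 1 applies. $\square$

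### B.3 Convex results and proofs for Algorithm 1

Fix a center $x$ and $s\ge9$, so that $\lambda\le L_f$. The average of the functions (2) is $F=f+\frac\lambda2\|\cdot-x\|^2$. It is $\lambda$-convex and $2L_f$-smooth, and each $F_i$ is convex and $2L$-smooth. Let $y^\star$ minimize $F$, and put
$$\Delta=\|x-y^\star\|,\qquad\Delta_y=\Delta+\|y-x\|\ \ge\|y-y^\star\|.$$
By AHD,
$$\operatorname{avg}_i\|\nabla F_i(y)-\nabla F(y)\|\le\delta\|y-x\|. \tag{B.8}$$

For $\Gamma\ge L_f$, we call the maps $(G_i)$ a *$\Gamma$-filter* if there is a convex $2L_f$-smooth function $\Phi$, minimized at $y^\star$, such that for all $y,y_1,\dots,y_n$,
$$
\begin{aligned}
\|\nabla F(y)\|&\le3\|\nabla\Phi(y)\|,\\
\operatorname{avg}_i\|G_i(y_i)-\nabla\Phi(y)\|&\le2\Gamma\operatorname{avg}_i\|y_i-y\|+6\delta\Delta_y.
\end{aligned}\tag{B.9}
$$

**Lemma 11.** Suppose $(G_i)$ is a $\Gamma$-filter and $(16\Gamma/L_f)^{2s}\le L_f/\delta$. Then the output of Algorithm 1 satisfies (A.1).

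*Proof.* Let $y_j,z_j$ be the iterates of Lemma 6 for $\Phi$, started at $x$ with $\ell=2L_f$. The gradient step is nonexpansive, so $\max\{\|y_j-y^\star\|,\|z_j-y^\star\|\}$ grows by a factor of at most $5$ per iteration. Thus $\Delta_{y_j}\le3\cdot5^j\Delta$.

Let $e_j$ be the larger of $\operatorname{avg}_i\|y_{i,j}-y_j\|$ and $\operatorname{avg}_i\|z_{i,j}-z_j\|$. Then $e_0=0$, and (B.9) gives
$$e_{j+1}\le3\Big(e_j+\frac\Gamma{L_f}e_j+9\cdot5^j\frac{\delta\Delta}{L_f}\Big)+2e_j\le\frac{8\Gamma}{L_f}e_j+27\cdot5^j\frac{\delta\Delta}{L_f}.$$
Hence $e_j\le9(8\Gamma/L_f)^j\delta\Delta/L_f$, and in particular $e_{2s}\le9\cdot4^{-s}\Delta$. By Lemma 6,
$$\|\nabla F(x^+)\|\le3\|\nabla\Phi(y_{2s})\|+2L_fe_{2s}\le\frac{27L_f\Delta}{s^2}=\frac{\lambda\Delta}3.$$
Strong convexity gives $\|x^+-y^\star\|\le\Delta/3$. So $\|x^+-x\|\ge2\Delta/3$, and (A.1) follows. $\square$

**Lemma 12** (Quadratic filter). Let the $f_i$ be quadratic, and let $1\le\nu\le\sqrt{L/L_f}$ be an integer. For every $\Gamma\ge L/\nu^2$, there is a $\Gamma$-filter that costs $\nu$ steps per evaluation.

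*Proof.* Let $A_i$ and $A$ be the Hessians of $F_i$ and $F$. Let $\mathsf T_j,\mathsf U_j$ be the Chebyshev polynomials of the first and second kinds. For $\xi=2L\sin^2\phi$ with $\phi\in[0,\pi/2]$, consider the Fejér kernel
$$\chi(\xi)=\frac{\sin^2(\nu\phi)}{\nu^2\sin^2\phi}=\frac1{\nu^2}\sum_{|j|<\nu}(\nu-|j|)\,\mathsf T_{|j|}(1-\xi/L).$$
On $[0,2L]$ we have $0\le\chi\le1$ and $\xi\chi(\xi)\le2\Gamma$. On $[0,2L_f]$ we have $\sin\phi\le1/\nu$, so $\nu\phi\le\pi/2$ and $\chi\ge4/\pi^2$.

Set
$$G_i(y)=\chi(A_i)\nabla F_i(y),\qquad\Phi(y)=\tfrac12\langle y-y^\star,A\chi(A)(y-y^\star)\rangle.$$
Since $\chi$ has degree $\nu-1$ and $A_iv=\nabla F_i(x+v)-\nabla F_i(x)$, an evaluation costs $\nu$ steps. We have $\nabla\Phi=\chi(A)\nabla F$, so only the second line of (B.9) needs proof.

Put $Y_i=I-A_i/L$ and $Y=I-A/L$. Both have norm at most $1$. For $j\ge1$, the Chebyshev recurrence gives
$$\mathsf T_j(Y_i)-\mathsf T_j(Y)=\mathsf U_{j-1}(Y_i)(Y_i-Y)+2\sum_{l=1}^{j-1}\mathsf U_{j-1-l}(Y_i)(Y_i-Y)\mathsf T_l(Y).$$
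Apply this to a fixed vector $v$. The vectors $\mathsf T_l(Y)v$ do not depend on $i$, so AHD applies to them. Since $\|\mathsf U_k(Y_i)\|\le k+1$ and $\|\mathsf T_l(Y)\|\le1$, the average norm of the result is at most $j^2\delta\|v\|/L$. As $\chi$ is a convex combination of these polynomials,
$$\operatorname{avg}_i\|(\chi(A_i)-\chi(A))v\|\le\frac{\nu^2\delta}L\|v\|\le\frac\delta{L_f}\|v\|.$$

Finally,
$$G_i(y_i)-\nabla\Phi(y)=A_i\chi(A_i)(y_i-y)+\chi(A_i)\big(\nabla F_i(y)-\nabla F(y)\big)+\big(\chi(A_i)-\chi(A)\big)\nabla F(y).$$
The three average norms are at most $2\Gamma\operatorname{avg}_i\|y_i-y\|$, $\delta\Delta_y$ and $2\delta\Delta_y$. $\square$

**Lemma 13** (General filter). For every $\Gamma\ge L_f$ there is a $\Gamma$-filter. An evaluation costs one step if $\Gamma>L$, and $O(\Lambda\sqrt{L/\Gamma})$ steps otherwise.

*Proof.* If $\Gamma>L$, take $G_i=\nabla F_i$ and $\Phi=F$, and use (B.8).

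Otherwise, let $\Phi(y)=\min_z\{F(z)+\frac\Gamma2\|z-y\|^2\}$, with minimizer $p(y)$. Define $p_i(y)$ in the same way from $F_i$. The maps $p$ and $I-p_i$ are nonexpansive, and $\nabla\Phi(y)=\Gamma(y-p(y))=\nabla F(p(y))$. Hence $\Phi$ is convex, $2L_f$-smooth and minimized at $y^\star$. Also
$$\|\nabla F(y)\|\le\|\nabla\Phi(y)\|+2L_f\|y-p(y)\|\le3\|\nabla\Phi(y)\|.$$

Let $G_i^0(y)=\Gamma(y-p_i(y))$. Strong convexity gives $\Gamma\|p_i(y)-p(y)\|\le\|\nabla F_i(p(y))-\nabla F(p(y))\|$. Since $\|p(y)-x\|\le2\Delta_y$, (B.8) yields
$$\operatorname{avg}_i\|G_i^0(y_i)-\nabla\Phi(y)\|\le\Gamma\operatorname{avg}_i\|y_i-y\|+2\delta\Delta_y. \tag{B.10}$$

The problem defining $p_i(y)$ is $\Gamma$-convex and $3L$-smooth. Restarted FGM halves the distance to its solution every $O(\sqrt{L/\Gamma})$ steps. Started at $y$, it therefore finds, within the stated cost, a point $\tilde p_i(y)$ with
$$\|\tilde p_i(y)-p_i(y)\|\le\frac\delta{L_f}\|y-p_i(y)\|.$$
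Set $G_i(y)=\Gamma(y-\tilde p_i(y))$. Using $\delta\le L_f$ and $\|\nabla\Phi(y)\|\le2L_f\Delta_y$,
$$\|G_i(y_i)-G_i^0(y_i)\|\le\frac\delta{L_f}\|G_i^0(y_i)\|\le\|G_i^0(y_i)-\nabla\Phi(y)\|+2\delta\Delta_y.$$
Together with (B.10), this proves (B.9). $\square$

**Proof of Theorem 3.** Let $\omega=e+\Lambda/\tau$ in the quadratic case and $\omega=e+\Lambda^2/\tau$ in the general case. The claimed speed-up is at most
$$1+\min\{\tau,\sqrt{L_f/\delta}\}+\min\{K,\Lambda/\ln\omega\},$$
so it suffices to attain each term by some method. A round of $O(K)$ steps can be split into $O(1)$ rounds of at most $K$ steps. FGM attains the first term. Lemma 4 with $\delta'=\max\{\delta,L/K^2\}$ attains the second.

For the third, set $s=\lfloor\min\{K,\Lambda/(20\ln\omega)\}\rfloor$ and $\Gamma=\omega^2L_f$. If $s<9$, the term is $O(1)$ and FGM suffices. Otherwise $\Lambda\ge180$. Since $16\le\omega^3$,
$$(16\Gamma/L_f)^{2s}\le\omega^{10s}\le e^{\Lambda/2}\le L_f/\delta.$$
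Lemmas 11 and 5 then give speed-up $s$, provided that $2s$ filter evaluations cost $O(K)$ steps. Recall that $s\le\min\{K,\Lambda\}$.

- *Quadratic case.* Take $\nu=\min\{\lceil K/s\rceil,\lfloor\sqrt{L/L_f}\rfloor\}$ in Lemma 12. Then $L/\nu^2\le L_f\max\{s^2/\tau^2,4\}\le\Gamma$, and the cost is $2s\nu\le4K$.
- *General case.* By Lemma 13, the cost is either $2s\le2K$ or $O(\Lambda^2\sqrt{L/\Gamma})=O(\Lambda^2K/(\tau\omega))=O(K)$.

It remains to compare $s^\star$ with $s^\circ$. If $\tau\ge\Lambda$, then $\varphi\le\tau$, so $s^\star\le2s^\circ$. If $\tau\le\sqrt\Lambda$, then $\Lambda^2/\tau\le(\Lambda/\tau)^3$, so $s^\star\le3s^\circ$. In all cases $\ln(e+\Lambda^2/\tau)\le(1+\ln\Lambda)\ln(e+\Lambda/\tau)$, which gives the last claim. $\square$
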